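# Exact Covariance Representation Using Shortest Cascades of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many tree models must be cascaded to reproduce a Gaussian distribution. Khajavi and Kuh introduced cascades of sparse tree Cholesky factors, in which each stage is fitted to the residual of the earlier ones. They showed that $n-1$ stars reproduce any $n\times n$ covariance matrix.

We determine the optimal length, and show that it depends on how the edge weights are chosen. With jointly chosen weights it is $\lceil n/2\rceil$. One fixed sequence of double stars represents every covariance matrix, with unique weights computable in $O(n^3)$ operations. The same number of Markov chains represents almost every covariance matrix. With weights fitted stage by stage, the optimal length is $n-1$, however the trees are selected. In both settings, one stage fewer makes the worst-case Kullback-Leibler (KL) divergence infinite. Some covariance matrices are approximated arbitrarily well by $\lceil\log_2 n\rceil$ jointly weighted trees and arbitrarily badly by every $n-2$ fitted trees.

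## I. Introduction

A dense Gaussian model is costly to use in a distributed system, because every variable interacts with every other. A tree model has only $n-1$ interactions. Its parameters follow from Dempster's covariance selection rule [1], and the best tree is found by the Chow-Liu algorithm [2]. One tree, however, describes only a small family of distributions.

Khajavi and Kuh [3] proposed connecting several trees in series. Their method fits a tree, applies the inverse of its sparse Cholesky factor, and repeats on the residual. They showed that $n-1$ stars reach zero KL divergence [3, Theorem 5], and to our knowledge this bound has not been improved. (The tree linear cascades of [4] consist of a single tree.) The same update appears in numerical linear algebra as pairwise orthogonalization [5], [6]. In particular, Detherage and Shah [5, Appendix A] perform pairwise projections in parallel along a rooted forest. They prove convergence rates for random forests and give no lower bounds.

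A second line of work counts structured factors. A generic matrix is a product of $\lfloor n/2\rfloor+1$ Toeplitz matrices [7], or of $2n$ bidiagonal matrices [8]. In those papers, passing from generic matrices to all matrices costs a constant factor. Parameter counting gives depth lower bounds for Gaussianization [9], and Clements et al. [10] roughly halved the depth of the triangular decomposition of a unitary matrix into plane rotations. For trees, the classical partition of the complete graph into $\lceil n/2\rceil$ forests suggests the length $\lceil n/2\rceil$. Through the inverse function theorem, however, it covers only covariance matrices close to diagonal ones.

The purpose of this paper is to answer the following question: *how short can an exact cascade be, and how much is lost by fitting it one stage at a time?* We call a cascade *fitted* if its weights follow the rule of [3], and *free* if they are arbitrary. The answers are as follows.

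| Weights | Length that gives zero KL divergence | Worst case with one stage fewer, using any trees |
|---|---|---|
| Free | $\lceil n/2\rceil$ double stars for every covariance (Theorem 2); $\lceil n/2\rceil$ Markov chains for almost every covariance (Theorem 3) | $\infty$ (Theorem 4) |
| Fitted | $n-1$ stars [3] | $\infty$ (Theorem 8) |

The obstruction to fitted cascades already occurs in a standard signal processing model. For a generic signal of rank $d$ in weak white noise, the first $d-1$ fitted trees remove a vanishing fraction of the divergence, while $d$ trees leave only a bounded amount (Theorem 7).

Section II defines the two kinds of cascade. Sections III and IV treat free and fitted cascades, respectively. Section V gives the algorithm and an example, and Section VI concludes. The two longer proofs are in the appendices.

*Notation:* Throughout, $n\ge2$, random variables have mean zero, and covariance matrices are positive definite. We write $\langle Y,Z\rangle=\mathbb E[YZ]$, $|\cdot|$ for the determinant, and $e_i$ for the standard basis vectors. The relation $i\equiv j$ means that $i$ and $j$ have the same parity. "Almost every" refers to Lebesgue measure. The KL divergence between zero-mean Gaussians is
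$$\mathcal D(\Sigma\|\Sigma')=\tfrac12\left(\operatorname{tr}(\Sigma'^{-1}\Sigma)-n-\log|\Sigma'^{-1}\Sigma|\right).$$

## II. Gaussian Tree Cascades

### A. Tree models as transformations

**Definition 1.** Let $F$ be a rooted forest on $\{1,\dots,n\}$, with each edge $p\to i$ directed from parent to child. A *tree factor* on $F$ is a matrix
$$Q=I-\sum_{p\to i}a_{ip}\,e_ie_p^T$$
with real weights $a_{ip}$.

We think of each node as holding a variable. Applying $Q$ subtracts, simultaneously at all nodes, a multiple of the parent's content from the child's. Always $|Q|=1$.

A covariance matrix has graphical model $F$ exactly when it equals $Q^{-1}DQ^{-T}$ for such a $Q$ and a positive diagonal $D$. The sparsity-preserving Cholesky factor used in [3] is then $Q^{-1}D^{1/2}$. Conjugation by an invertible diagonal matrix preserves the set of tree factors on $F$. Hence all diagonal matrices in a product of these Cholesky factors can be collected at one end.

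### B. Free and fitted cascades

**Definition 2.** A *free cascade* of length $l$ consists of tree factors $Q_1,\dots,Q_l$ and a positive diagonal matrix $D$. Its covariance matrix is
$$\Sigma_{\mathcal M}=M^{-1}DM^{-T},\qquad M=Q_l\cdots Q_1 .$$
We write $\mathcal D_l^{\rm free}(\Sigma)$ for the infimum of $\mathcal D(\Sigma\|\Sigma_{\mathcal M})$ over these cascades.

**Definition 3.** Given $\Sigma$ and rooted forests $F_1,\dots,F_l$, the *fitted cascade* starts from $\Delta_0=\Sigma$. At stage $t$ it sets
$$a_{ip}=\frac{(\Delta_{t-1})_{ip}}{(\Delta_{t-1})_{pp}}\quad(p\to i\text{ in }F_t),\qquad \Delta_t=Q_t\Delta_{t-1}Q_t^T. \tag{1}$$
Finally, $D$ is the diagonal part of $\Delta_l$. We write $\mathcal D_l^{\rm fit}(\Sigma)$ for the minimum divergence over all sequences of $l$ rooted forests.

Rule (1) is covariance selection applied to the current residual. After scaling to unit diagonal, $\Delta_t$ is the symmetric correlation approximation matrix of [3]. Thus the greedy Chow-Liu algorithm and the star algorithm of [3] both produce fitted cascades. Since $|M|=1$, a fitted cascade satisfies
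$$\mathcal D(\Sigma\|\Sigma_{\mathcal M})=\frac12\sum_i\log(\Delta_l)_{ii}-\frac12\log|\Sigma|. \tag{2}$$

**Remark:** The restriction to sparse factors is essential. Every orthogonal matrix is a square root of $I$, so with arbitrary square roots an eigendecomposition would be a cascade of length two.

## III. Exact Representation Using Free Cascades

Freeing the weights of the stars in [3] does not shorten the cascade. With at most $n-2$ stars rooted at their centers, two nodes $i,j$ are never centers. Then $Me_i=e_i$ and $Me_j=e_j$, which forces $(\Sigma_{\mathcal M}^{-1})_{ij}=0$. We therefore use trees with two centers.

### A. Cascade of double stars

Orient the complete graph by the rule
$$j\to i\quad\Longleftrightarrow\quad (j<i\text{ and }j\equiv i)\ \text{ or }\ (j>i\text{ and }j\not\equiv i).$$
For $1\le t\le\lceil n/2\rceil$, let $T_t$ consist of all edges leaving nodes $2t-1$ and $2t$. Every other node receives an edge from exactly one of these two, and $2t\to2t-1$. So $T_t$ is a spanning double star rooted at $2t$. For odd $n$, the last stage has the single center $n$ and is a forest. Every pair of nodes is an edge of exactly one stage.

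**Lemma 1.** *For any weights on $T_1,\dots,T_{\lceil n/2\rceil}$, the output $Z=MX$ is given by*
$$Y_i=X_i-\sum_{j<i,\ j\equiv i}a_{ij}Y_j,\qquad Z_i=Y_i-\sum_{j>i,\ j\not\equiv i}a_{ij}Y_j. \tag{3}$$

*Proof.* Node $j$ is a parent only in stage $\lceil j/2\rceil$. Its incoming edges from smaller nodes lie in earlier stages. Those from larger nodes lie in the same or later stages. By induction on $j$, node $j$ holds $Y_j$ just before stage $\lceil j/2\rceil$. Each edge $j\to i$ therefore subtracts $a_{ij}Y_j$ from node $i$. ∎

**Theorem 2 (Double star decomposition).** *Every covariance matrix $\Sigma$ is the covariance matrix of exactly one free cascade on $T_1,\dots,T_{\lceil n/2\rceil}$. The weights and $D$ are rational functions of $\Sigma$ without poles on the positive definite cone.*

*Proof.* Let $X\sim\mathcal N(0,\Sigma)$. We must show that exactly one choice of weights makes the $Z_i$ uncorrelated. Then necessarily $D_{ii}=\langle Z_i,Z_i\rangle$.

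By (3), $\operatorname{span}\{Z_i:i>j\}=\operatorname{span}\{Y_i:i>j\}$. The requirement is therefore
$$Z_j\perp Y_i\qquad\text{for all }i>j. \tag{4}$$
Put $E_j=\{i>j:i\equiv j\}$ and $O_j=\{i>j:i\not\equiv j\}$. For $i\ge j$ define
$$R_i^{(j)}=X_i-\sum_{k<j,\ k\equiv i}a_{ik}Y_k=Y_i+\sum_{j\le k<i,\ k\equiv i}a_{ik}Y_k .$$
The first expression involves only the weights $a_{hk}$ with $h>k$ and $k<j$. The second shows that $R_j^{(j)}=Y_j$ and that
$$\mathcal S_j:=\operatorname{span}\{R_i^{(j)}:i\in O_j\}=\operatorname{span}\{Y_i:i\in O_j\},$$
$$\operatorname{span}\{R_i^{(j)}-a_{ij}Y_j:i\in E_j\}=\operatorname{span}\{Y_i:i\in E_j\}.$$

By (3), $Z_j\in Y_j+\mathcal S_j$. Hence (4) holds for all $i\in O_j$ exactly when
$$Z_j=Y_j-\operatorname{proj}_{\mathcal S_j}Y_j . \tag{5}$$
The $Y_i$ are linearly independent, so (5) gives $\langle Y_j,Z_j\rangle=\langle Z_j,Z_j\rangle>0$. Given (5), condition (4) holds for all $i\in E_j$ exactly when
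$$a_{ij}=\frac{\langle R_i^{(j)},Z_j\rangle}{\langle Z_j,Z_j\rangle}\qquad(i\in E_j). \tag{6}$$

The right side of (5) depends only on the variables $R_i^{(j)}$. Substituting it into (6) for $j=1,2,\dots,n$ determines all weights $a_{ij}$ with $i>j$, and hence all $Y_i$. There is then exactly one way to satisfy (5): the weights $a_{ji}$, $i\in O_j$, must be the coordinates of $\operatorname{proj}_{\mathcal S_j}Y_j$ in the basis $\{Y_i:i\in O_j\}$. This proves existence and uniqueness.

All steps are rational, and they divide only by Gram determinants of linearly independent variables. ∎

**Remark:** Like the modified Cholesky decomposition [11], the weights and the numbers $\log D_{ii}$ are unconstrained smooth coordinates on all covariance matrices. The function $\mathcal D(\Sigma\|\Sigma')$ is strictly convex in $\Sigma'^{-1}$. Joint training of this cascade therefore has exactly one stationary point, the exact representation.

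### B. Cascade of Markov chains

The centers of a double star have degree about $n/2$. Outside a null set, degree two suffices with no extra stage.

**Theorem 3 (Markov chain decomposition).** *There is a fixed sequence of $\lceil n/2\rceil$ rooted spanning paths such that almost every covariance matrix is the covariance matrix of a free cascade on these paths.*

*Proof.* See Appendix A. ∎

### C. Optimality

A parameter count shows that fewer than $\lceil n/2\rceil$ trees cannot represent every covariance matrix. It leaves open whether they always come within bounded divergence. They do not.

**Theorem 4.** *If $l<\lceil n/2\rceil$, then $\sup_\Sigma\mathcal D_l^{\rm free}(\Sigma)=\infty$.*

*Proof.* See Appendix B. ∎

## IV. Model Approximation Using Fitted Cascades

Parameter counting gives no bound beyond $\lceil n/2\rceil$. To reach $n-1$, we run recursion (1) on singular matrices. By (2), a nearly singular $\Sigma$ is approximated well only if some residual variance becomes small. We show that each additional unit of rank can delay this by one stage.

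**Definition 4.** A positive semidefinite matrix $S$ is *$t$-regular* if, for every sequence of $t$ rooted forests, recursion (1) started at $\Delta_0=S$ gives matrices $\Delta_0,\dots,\Delta_t$ with positive diagonals.

The recursion divides only by diagonal entries, and there are finitely many forest sequences. So the $t$-regular matrices form a relatively open subset of the positive semidefinite cone. On this set, $Q_1,\dots,Q_t$ and $\Delta_t$ depend continuously on $S$. If covariance matrices $\Sigma_\varepsilon$ converge to a $t$-regular matrix, (2) therefore gives
$$\mathcal D_l^{\rm fit}(\Sigma_\varepsilon)=-\tfrac12\log|\Sigma_\varepsilon|+O(1)\qquad(0\le l\le t). \tag{7}$$

**Lemma 5.** *If $S$ is $t$-regular, there is a vector $h$ such that $S_\eta=S+\eta hh^T$ is $(t+1)$-regular for all small $\eta>0$.*

*Proof.* Consider a sequence of $t$ forests, with fitted product $M$ at $S$, and a pair of nodes $\{i,p\}$. The matrix $MSM^T$ is positive semidefinite with positive diagonal. So the vectors $v$ supported on $\{i,p\}$ with $v^TMSM^Tv=0$ form a subspace of dimension at most one.

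There are finitely many sequences and pairs, and each $M$ is invertible. By avoiding finitely many hyperplanes, we can choose $h$ so that $v^TMh\ne0$ for every such $M$ and every corresponding $v\neq0$.

For small $\eta$, the matrix $S_\eta$ is $t$-regular, and its fitted products satisfy $M_\eta\to M$ as $\eta\to0$. We claim that all $2\times2$ principal blocks of $M_\eta S_\eta M_\eta^T$ are positive definite for small $\eta>0$. Otherwise, for some fixed forest sequence and pair, there are $\eta\to0$ and unit vectors $v_\eta$ supported on the pair with
$$v_\eta^TM_\eta SM_\eta^Tv_\eta+\eta\,(v_\eta^TM_\eta h)^2=0 .$$
Both terms are nonnegative, so $v_\eta^TM_\eta SM_\eta^Tv_\eta=0$ and $v_\eta^TM_\eta h=0$. A subsequential limit $v$ is then a unit vector with $v^TMSM^Tv=0$ and $v^TMh=0$. This contradicts the choice of $h$.

After one more stage, each node holds a nonzero combination of at most two of the previous contents. By the claim, its variance is positive. ∎

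**Lemma 6.** *For every $d\ge1$ and almost every $H\in\mathbb R^{n\times d}$, the matrix $HH^T$ is $(d-1)$-regular.*

*Proof.* The all-ones matrix is $0$-regular and has rank one. Applying Lemma 5 a total of $d-1$ times gives one suitable $H$. For each forest sequence, the diagonal entries of $\Delta_0,\dots,\Delta_{d-1}$ are rational functions of $H$ that are defined and nonzero at this point. They are therefore defined and nonzero outside a null set. ∎

**Theorem 7 (Low-rank signal in noise).** *Let $1\le d\le n-1$. For almost every $H\in\mathbb R^{n\times d}$, as $\varepsilon\downarrow0$,*
$$\mathcal D_l^{\rm fit}(HH^T+\varepsilon I)=\begin{cases}\dfrac{n-d}{2}\log\dfrac1\varepsilon+O(1),&0\le l<d,\\[2mm] O(1),&l\ge d.\end{cases}$$
*The implied constants may depend on $H$.*

*Proof.* Take $H$ as in Lemma 6 with its first $d$ rows independent. Then $\log|HH^T+\varepsilon I|=(n-d)\log\varepsilon+O(1)$, and the first case follows from (7).

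For the second case, use the stars of [3]. In stage $t\le d$, node $t$ is the parent of $t+1,\dots,n$. Later stages have no edges. These are Gram-Schmidt steps, so each node $i>d$ ends with variance $\operatorname{Var}(X_i\mid X_1,\dots,X_d)$. This is $O(\varepsilon)$, because row $i$ of $H$ is a combination of the first $d$ rows. The other $d$ variances are bounded. Now apply (2). ∎

**Theorem 8 (Optimality of $n-1$ fitted stages).** *If $l\le n-2$, then $\sup_\Sigma\mathcal D_l^{\rm fit}(\Sigma)=\infty$, and $\mathcal D_l^{\rm fit}(\Sigma)>0$ for almost every $\Sigma$.*

*Proof.* The first statement follows from Theorem 7 with $d=n-1$. For the second, fix a forest sequence. The divergence vanishes only if all off-diagonal entries of $\Delta_l$ vanish. These entries are rational functions of $\Sigma$, and by the first statement they are not all identically zero. So they vanish together only on a null set. Take the union over the finitely many sequences. ∎

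**Remark:** In the language of [5], modified Gram-Schmidt has optimal parallel depth among pairwise projection methods. With fewer than $n-1$ forest updates, no pivoting rule guarantees any positive lower bound on the volume spanned by the normalized vectors.

**Remark:** Lemma 5 uses only that the weights are continuous functions of the residual on the positive semidefinite matrices with positive diagonal. The worst case therefore remains infinite for $l\le n-2$ under any rule with this property, including damped and over-relaxed versions of (1).

On individual matrices, the cost of stagewise fitting can be far greater than a factor of two.

**Theorem 9 (Exponential gap).** *For all $\delta,B>0$ there is a covariance matrix $\Sigma$ with*
$$\mathcal D^{\rm free}_{\lceil\log_2n\rceil}(\Sigma)\le\delta\qquad\text{and}\qquad \mathcal D^{\rm fit}_{n-2}(\Sigma)\ge B .$$

*Proof.* Let $w\in\mathbb R^n$ have nonzero entries and $w_n=1$. Start with all nodes active. In each stage, pair up as many active nodes as possible. In each pair $\{i,p\}$, add $w_p/w_i$ times the content of $p$ to $i$, and deactivate $p$. Keep node $n$ active throughout.

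The $w$-weighted sum of the active contents does not change. After $\lceil\log_2n\rceil$ stages we thus have a product $M(w)$ of tree factors that is continuous in $w$ and has last row $w^T$.

Let $H_0$ consist of the first $n-1$ columns of $M(\mathbf 1)^{-1}$. By Lemma 6, there is $H$ arbitrarily close to $H_0$ such that $HH^T$ is $(n-2)$-regular. Its left null vector $w$, scaled so that $w_n=1$, is close to $\mathbf 1$. So $M(w)H$ consists of a square block $G$ close to $I$, followed by a zero row. Choose $H$ so close that $\mathcal D(GG^T\|I)\le\delta$, and put
$$\Sigma_\varepsilon=M(w)^{-1}\operatorname{diag}(GG^T,\varepsilon)\,M(w)^{-T}.$$
The free cascade with product $M(w)$ and $D=\operatorname{diag}(I,\varepsilon)$ has divergence $\mathcal D(GG^T\|I)\le\delta$ for every $\varepsilon$. On the other hand, $\Sigma_\varepsilon\to HH^T$ and $|\Sigma_\varepsilon|\to0$. By (7), $\mathcal D^{\rm fit}_{n-2}(\Sigma_\varepsilon)\to\infty$. ∎

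## V. Algorithm

### A. Double star decomposition algorithm

The proof of Theorem 2 gives the following procedure. All inner products are computed from $\Sigma$.

---

**Exact Decomposition into $\lceil n/2\rceil$ Trees**

- Initialization: $R_i\leftarrow X_i$ for all $i$.
- For $j=1,\dots,n$:
  - $Y_j\leftarrow R_j$.
  - $Z_j\leftarrow$ the residual of $Y_j$ after regression on $\{R_i:i\in O_j\}$.
  - $D_{jj}\leftarrow\langle Z_j,Z_j\rangle$.
  - For $i\in E_j$, set $a_{ij}\leftarrow\langle R_i,Z_j\rangle/D_{jj}$ and $R_i\leftarrow R_i-a_{ij}Y_j$.
- For each $j$, obtain $a_{ji}$, $i\in O_j$, from $Y_j-Z_j=\sum_{i\in O_j}a_{ji}Y_i$.
- Output $D$ and the weighted trees $T_1,\dots,T_{\lceil n/2\rceil}$.

---

### B. Complexity of the algorithm

Maintain the Gram matrix of $R_j,\dots,R_n$ and the inverses of its odd and even principal blocks. The regression in step $j$ then costs $O(n^2)$. The update is a congruence by a rank-one perturbation of $I$, followed by deletion of index $j$. On the affected inverse block, this is another such congruence followed by a Schur complement, which also costs $O(n^2)$.

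By (3) and (4), the remaining weights are the regression coefficients of $Y_j$ on $Y_{j+1},\dots,Y_n$. One Cholesky factorization of the covariance of $Y$, in reverse order, gives all of them. The total cost is $O(n^3)$ arithmetic operations.

### C. Example with 5 nodes

Consider the matrix used in [3],
$$\Sigma=\begin{bmatrix}1&0.9&0.6&0.8&0.7\\0.9&1&0.5&0.6&0.6\\0.6&0.5&1&0.4&0.1\\0.8&0.6&0.4&1&0.8\\0.7&0.6&0.1&0.8&1\end{bmatrix}.$$
The algorithm returns $D\approx\operatorname{diag}(0.084,\,0.507,\,0.748,\,0.342,\,0.680)$ and the rounded weights below. The last column is the divergence if the cascade is stopped at that stage and given the best diagonal matrix.

| Stage | Edges and weights | KL divergence |
|---|---|---|
| 1 | $2\to1$: $0.686$; $\ 1\to3$: $1.296$; $\ 1\to5$: $-0.222$; $\ 2\to4$: $0.074$ | $1.90$ |
| 2 | $4\to3$: $-0.641$; $\ 4\to1$: $0.406$; $\ 3\to2$: $-0.440$; $\ 3\to5$: $-0.499$ | $0.60$ |
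| 3 | $5\to2$: $0.427$; $\ 5\to4$: $0.919$ | $0$ |

The divergences reported in [3] after one and two greedy stages are $0.375$ and $0.051$. The double star cascade is much worse at these intermediate stages. It is exact after three stages, whereas the star construction uses four.

## VI. Conclusion

We determined the shortest tree cascade that represents every Gaussian distribution on $n$ variables. Its length is $\lceil n/2\rceil$ with jointly chosen weights and $n-1$ with stagewise fitting. Below either length, no uniform KL guarantee is possible. The star construction of [3] is thus optimal for its fitting rule, and a shorter universal cascade requires a different rule for the weights.

Two questions remain. Our results assume exact arithmetic, and it would be useful to know whether reordering the nodes keeps the double star weights moderate for well-conditioned $\Sigma$. We also do not know whether Theorem 3 extends to every $\Sigma$ when the paths may depend on $\Sigma$.

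## References

[1] A. P. Dempster, "Covariance selection," *Biometrics*, vol. 28, 1972.

[2] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[3] N. Tafaghodi Khajavi and A. Kuh, "Model approximation using cascade of tree decompositions," arXiv:1808.03504, 2018. See also "Decomposition of covariance matrix using cascade of trees," *Proc. APSIPA*, 2019.

[4] N. C. Landolfi and S. Lall, "Probabilistic modeling using tree linear cascades," arXiv:2202.07205, 2022.

[5] I. Detherage and R. Shah, "A Kaczmarz-inspired method for orthogonalization," arXiv:2411.16101, 2024.

[6] S. Steinerberger, "Kaczmarz Kac walk," arXiv:2411.06614, 2024.

[7] K. Ye and L.-H. Lim, "Every matrix is a product of Toeplitz matrices," *Found. Comput. Math.*, vol. 16, 2016.

[8] K. Ye, "New classes of matrix decompositions," arXiv:1605.05626, 2016.

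[9] F. Draxler, L. Kühmichel, A. Rousselot, J. Müller, C. Schnörr, and U. Köthe, "On the convergence rate of Gaussianization with random rotations," *Proc. ICML*, 2023.

[10] W. R. Clements, P. C. Humphreys, B. J. Metcalf, W. S. Kolthammer, and I. A. Walmsley, "Optimal design for universal multiport interferometers," *Optica*, vol. 3, 2016.

[11] M. Pourahmadi, "Joint mean-covariance models with applications to longitudinal data: Unconstrained parameterisation," *Biometrika*, vol. 86, 1999.

[12] M. Gasca and J. M. Peña, "Total positivity and Neville elimination," *Linear Algebra Appl.*, vol. 165, 1992.

[13] G. Golub and W. Kahan, "Calculating the singular values and pseudo-inverse of a matrix," *J. SIAM Ser. B Numer. Anal.*, vol. 2, 1965.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

## Appendix A: Proof of Theorem 3

We use two standard facts.

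1. *Bidiagonalization* [13]. For any real $m\times(m+1)$ matrix $N$, there are orthogonal $m\times m$ matrices $\Omega_1,\Omega_2$ such that $\Omega_1N\operatorname{diag}(1,\Omega_2)$ vanishes outside positions $(i,i)$ and $(i,i+1)$.
2. *Semialgebraic sets* [14, Ch. 2]. Polynomial images and differences of semialgebraic sets are semialgebraic. A semialgebraic set with empty interior has measure zero.

For fixed trees, $\Sigma_{\mathcal M}$ is a polynomial in the weights and $D$. By the second fact, it suffices to find paths whose cascades are dense among covariance matrices.

We first factor general matrices into paths. The choice of first-stage weights below is a step of Neville elimination [12].

**Lemma 10.** *On $m$ nodes there are directed spanning paths $P_1,\dots,P_m$ with distinct first nodes, and an ordering $\sigma$ of the nodes, with the following properties. Let $Q_t$ be a tree factor on $P_t$ with nonzero weights. Let $W_t$ be the content of the last node of $P_t$ just before stage $t$, viewed as a linear form in the input $x$.*

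*(a) For every $t$, $\operatorname{span}(W_1,\dots,W_t)=\operatorname{span}(x_{\sigma(1)},\dots,x_{\sigma(t)})$.*

*(b) The matrices $\Lambda Q_m\cdots Q_1$, with $\Lambda$ invertible and diagonal, are dense in $\mathbb R^{m\times m}$.*

*Proof.* The case $m=1$ is trivial. Given paths $P'_t$ and an ordering $\sigma'$ on $m$ nodes, add a node $u$. Let $P_1$ be
$$u\to\sigma'(1)\to\dots\to\sigma'(m),$$
with weights $a_1,\dots,a_m$. For $1\le t\le m$, let $P_{t+1}$ be $P'_t$ followed by $u$, with weight $c_t$ on the last edge. The first nodes are distinct.

After stage 1, the old nodes hold $r_k=x_{\sigma'(k)}-a_kx_{\sigma'(k-1)}$, where $\sigma'(0)=u$. They then run the old cascade on these inputs. Let $W_t'$ be its forms. We have
$$W_1=x_{\sigma'(m)},\qquad W_2=x_u,\qquad W_{t+2}=W_{t+1}-c_tW_t'\quad(1\le t<m).$$
By induction,
$$\operatorname{span}(W_2,\dots,W_{t+2})=\operatorname{span}(x_u,r_1,\dots,r_t)=\operatorname{span}(x_u,x_{\sigma'(1)},\dots,x_{\sigma'(t)}).$$
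So (a) holds with $\sigma=(\sigma'(m),u,\sigma'(1),\dots,\sigma'(m-1))$.

For (b), let $A$ be invertible and suppose that $\varphi=A^{-1}e_u$ has no zero entry. Such matrices are dense. Choose $a_k=\varphi_{\sigma'(k)}/\varphi_{\sigma'(k-1)}$. Then $r_1,\dots,r_m$ are a basis of the linear forms vanishing at $\varphi$.

The rows of $A$ other than row $u$ vanish at $\varphi$, so they are combinations of the $r_k$. By induction, the old cascade and a diagonal scaling approximate them arbitrarily well. Row $u$ equals $x_u/\varphi_u$ plus a combination of the $r_k$. Node $u$ ends with $x_u-\sum_{t=1}^m c_tW'_t$, and by (a) the $W_t'$ have the same span as the $r_k$. Suitable $c_t$ and $\Lambda_{uu}=1/\varphi_u$ therefore give row $u$ exactly. A small perturbation makes every $c_t$ nonzero. ∎

**The paths.** Theorem 3 is immediate for $n=2$. Otherwise let $m=\lceil n/2\rceil-1$. Divide the nodes into a root $o$, sets $U=\{u_1,\dots,u_m\}$ and $V=\{v_1,\dots,v_m\}$, and, if $n$ is even, one more node $g$.

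In stage $t\le m$, place one copy of $P_t$ on $U$ and one on $V$. Make $o$ the parent of both first nodes, and append $g$ to the copy on $V$. This is a spanning path rooted at its interior node $o$. Stage $m+1$ is
$$o\to g\to u_1\to v_1\to u_2\to v_2\to\dots\to u_m\to v_m. \tag{8}$$
For odd $n$, omit $g$ throughout and give $o\to u_1$ weight zero in (8).

**Step 1: density with $o$ deleted.** Let $\Gamma$ be a covariance matrix on the nodes other than $o$, and let $K=\Gamma^{-1}$. We change variables three times.

First replace $x_g$ by $x_g-b^Tx_V$, where $b=-K_{Vg}/K_{gg}$. The $(V,g)$ block of the precision matrix becomes $K_{Vg}+K_{gg}b=0$. Next change basis within $U$ and within $V$, so that the $(U,U)$ and $(V,V)$ blocks become identities. Finally, apply bidiagonalization to the block with rows $U$ and columns $g,V$. This uses orthogonal changes within $U$ and $V$, which preserve the zero block and the two identities. For odd $n$, skip the first change and use a zero column in place of $g$.

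The precision matrix is now supported on the path (8) with $o$ deleted. Thus there are an invertible map
$$G(x_U,x_V,x_g)=(A_Ux_U,\ A_Vx_V,\ x_g-b^Tx_V),$$
a tree factor $Q$ on that path, and a positive diagonal $D'$ such that
$$\Gamma=(QG)^{-1}D'(QG)^{-T}.$$

By Lemma 10(b), the first $m$ stages approximate $A_U$ and $A_V$ up to diagonal scalings. By Lemma 10(a), the $m$ forms received by $g$ span all forms in $x_V$, so its weights can realize $b$ exactly. Hence $G$ is a limit of matrices $\Lambda Q_m\cdots Q_1$. Since $Q\Lambda=\Lambda(\Lambda^{-1}Q\Lambda)$, the scaling can be moved through the last stage and absorbed into $D'$. Therefore $\Gamma$ is a limit of cascade covariances on the paths with $o$ deleted.

**Step 2: restoring $o$.** Given $\Sigma$, let $\beta$ be the vector of regression coefficients of the other variables on $X_o$. Let $\Gamma$ be their conditional covariance. Approximate $\Gamma$ as in Step 1, by a cascade with product $M'$.

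Let $w\in\mathbb R^{n-1}$ collect the adjustable weights on edges leaving $o$. Since $o$ never has a parent, the full product is
$$M=\begin{bmatrix}1&0\\Jw&M'\end{bmatrix},$$
where the square matrix $J$ is a polynomial in the other weights. Because the first nodes of the $P_t$ are distinct, these edges enter each node other than $o$ exactly once. When the other weights vanish, $-J$ is therefore a permutation matrix. So $|J|$ is a nonzero polynomial, and an arbitrarily small perturbation of the other weights makes $J$ invertible.

After this perturbation, choose $w$ with $Jw=-M'\beta$, and set $D_{oo}=\Sigma_{oo}$. The resulting model has the correct variance at $o$ and the correct regression vector $\beta$. Its conditional covariance is arbitrarily close to $\Gamma$, so its covariance is arbitrarily close to $\Sigma$. ∎

## Appendix B: Proof of Theorem 4

Fix $l<\lceil n/2\rceil$. For each forest sequence, the $n(n+1)/2$ entries of $\Sigma_{\mathcal M}$ are polynomials in at most $l(n-1)+n<n(n+1)/2$ parameters. They are therefore algebraically dependent. Multiplying one relation for each sequence gives a nonzero polynomial $f$ that vanishes on all cascade covariances of length $l$. We construct matrices whose divergence from every positive definite zero of $f$ is large.

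Every covariance matrix is $L\Lambda L^T$, with $L$ unit lower triangular and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ positive. Expand
$$f(L\Lambda L^T)=\sum_{\alpha\in\mathcal A}c_\alpha(L)\,\lambda^\alpha ,$$
where $\mathcal A$ is a finite nonempty set of multi-indices and each $c_\alpha$ is a nonzero polynomial. Let $N\ge2$ be an integer exceeding every entry of every $\alpha\in\mathcal A$. The numbers $\nu(\alpha)=\sum_i\alpha_iN^i$ are then distinct. Let $\alpha^*$ minimize $\nu$, fix $L$ with $c_{\alpha^*}(L)\ne0$, and put
$$\Sigma_\tau=L\Lambda L^T,\qquad\lambda_i=\tau^{N^i}.$$

Suppose that, along some sequence $\tau\downarrow0$, there are cascade covariances $\Sigma'=L'\Lambda'L'^T$ with $\mathcal D(\Sigma_\tau\|\Sigma')\le B$. Each eigenvalue $\mu$ of $\Sigma'^{-1}\Sigma_\tau$ satisfies $\mu-1-\log\mu\le2B$. The lower triangular matrix
$$G=\Lambda^{-1/2}L^{-1}L'\Lambda'^{1/2}$$
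has singular values $\mu^{-1/2}$, so these lie in $[1/C,C]$ for some $C=C(B)$. Its entries are thus at most $C$ in absolute value. Its diagonal entries $(\lambda_i'/\lambda_i)^{1/2}$ are its eigenvalues, so they also lie in $[1/C,C]$.

For $i>j$ we have $\lambda_i/\lambda_j\to0$, and hence
$$(L^{-1}L')_{ij}=G_{ij}\,(\lambda_i/\lambda'_j)^{1/2}\longrightarrow0 .$$
So $L'\to L$. Moreover, for $\alpha\ne\alpha^*$,
$$\lambda'^{\alpha}/\lambda'^{\alpha^*}=O\big(\tau^{\nu(\alpha)-\nu(\alpha^*)}\big)\longrightarrow0 .$$
It follows that
$$0=\frac{f(\Sigma')}{\lambda'^{\alpha^*}}=\sum_{\alpha\in\mathcal A}c_\alpha(L')\frac{\lambda'^\alpha}{\lambda'^{\alpha^*}}\longrightarrow c_{\alpha^*}(L)\ne0,$$
a contradiction. Therefore $\mathcal D_l^{\rm free}(\Sigma_\tau)\to\infty$ as $\tau\downarrow0$. ∎
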